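**SQUARE-ROOT ACCELERATION OF ALTERNATING LEAST SQUARES AND SOR BY RELAXATION FACTORS ALONE**

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two blocks of variables, Young's theorem shows that over-relaxation reduces the cost of the Gauss–Seidel method from the condition number $\kappa$ to $\sqrt\kappa$. We obtain square-root rates for any number of blocks, without Property A or momentum, by using relaxation factors outside $[0,2]$. One schedule of scalar factors, depending only on the number of blocks and on bounds for the conditioning, solves every positive definite block system in $\tilde O(\sqrt{\kappa\kappa_2})$ updates. Here $\kappa_2$ is the worst condition number of a pair of blocks. For bounded $\kappa_2$ this is optimal up to logarithms, whereas factors in $[0,2]$ can require $\Omega(\kappa)$ updates. With one factor per unknown, point SOR attains the square-root rate on every sparse positive definite matrix, in every ordering. For three arbitrary blocks, $O(\kappa^{3/4})$ updates suffice. The block results give local rates for canonical polyadic tensor decomposition. All results are in exact arithmetic.

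**Key words:** *alternating least-squares, successive over-relaxation, long steps, Chebyshev acceleration, tensor decomposition*

**Mathematics Subject Classification:** *15A69, 65F10, 65K05, 90C26*

## 1 Introduction

We study how far the step-sizes alone can accelerate alternating methods for the canonical polyadic decomposition (CPD) problem

$$\min_{\boldsymbol X}\ F(\boldsymbol X)=\tfrac12\big\|\mathscr A-[\![X_1,\dots,X_d]\!]\big\|_F^2,\qquad X_i\in\mathbb R^{n_i\times R}. \tag{1.1}$$

Let $H_i$ be the $R\times R$ partial Hessian of the $i$-th factor. The only operation we allow is the relaxed block Newton step

$$X_i\leftarrow X_i-\omega\,\nabla_iF(\boldsymbol X)H_i^{-1},\qquad \omega\in\mathbb R. \tag{1.2}$$

The choice $\omega=1$ gives alternating least-squares (ALS), whose long periods of slow progress are known as swamps.

To shorten swamps, Zhang and Yang [17] put an extra-gradient prediction before the Newton step. Their method, HAEN, replaces $\omega$ by the matrix $\omega(I-\beta H_i)$, so (1.2) is its case $\beta=0$. They point out that their $\omega$ may exceed 2, and they observe acceleration numerically, but they prove no rate. Moreover, descent is guaranteed only when the eigenvalues of $\omega(I-\beta H_i)$ lie in $[0,2]$. This suggests asking what is gained by really leaving that interval.

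Near a minimizer, (1.2) is block successive over-relaxation (SOR) for the Hessian [9, 13]. Young [16] proved a square-root speed-up for consistently ordered matrices, including all two-block systems. Oseledets, Rakhuba and Uschmajew [9] transferred it to low-rank matrices, and noted that the optimal parameter formula is only a heuristic in the tensor format they consider. Peng and Yin [12] found the optimal pair of constant factors for two blocks. For general matrices, the standard bounds are linear in the condition number [10].

Square-root rates are classical when extra vectors are stored [5]. They also hold for gradient descent with Chebyshev step-sizes [15], and long steps help beyond quadratics [1, 6]. These step-size results use the whole gradient at one point. They do not apply to relaxation, which overwrites one block at a time and whose steps do not commute.

With $\kappa$ and $\kappa_2\le\kappa$ as defined in (2.1), we prove the following.

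- For every $d$, a schedule of $O(d^{5/2}\sqrt{\kappa\kappa_2}\log^2(d\kappa))$ scalar relaxation steps reduces the error by a factor $d\kappa$ (Theorem 5.2). It depends only on $d,\kappa,\kappa_2$.
- On every positive definite matrix with boundedly many nonzeros per row, point SOR with suitable factors reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ sweeps (Theorem 5.3).
- For $d=3$, the error is halved in $O(\kappa^{3/4})$ steps, whatever $\kappa_2$ is (Theorem 5.5).

The first and third bounds hold locally for (1.1) (Theorem 5.6). Bounded $\kappa_2$ means that the ill-conditioning arises only from three or more blocks together. This happens in the basic swamp where two components become collinear in all modes (Example 6.1).

Our construction borrows from algebraic complexity the ideas of computing and then uncomputing [2], of evaluating formulas by products of elementary matrices [3], and of passing to limits of such products [4]. Our contribution is a way to run Horner's rule with relaxation steps at linear cost, together with a way to cancel the unwanted left multiplication that this produces.

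Sect. 2 fixes notation, and Sect. 3 describes the schemes in idealized form. Sect. 4 realizes their ingredients by relaxation steps. The rates are proved in Sect. 5. Sect. 6 contains examples and lower bounds, and Sect. 7 discusses limitations.

## 2 Preliminary

The letters $c,C$ denote positive absolute constants, and $(\cdot)^\dagger$ is the pseudoinverse. Throughout, $d\ge2$.

**Block relaxation.** Let $A\succ0$ be partitioned into $d$ blocks, with block diagonal $D$. Let $\mathcal H$ be $\mathbb R^n$ with the inner product $u^\top Av$. Norms and adjoints refer to this inner product. Then
$$\mathcal H=V_1\oplus\dots\oplus V_d,$$
where $V_i$ consists of the vectors supported on block $i$. The sum is direct but in general not orthogonal. Let $P_i$ be the orthogonal projection onto $V_i$. Relaxing block $i$ of $Ax=b$ with factor $\omega$ multiplies the error by $I-\omega P_i$.

**Condition numbers.** Put $K=\sum_iP_i=D^{-1}A$ and

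$$\kappa=\frac1{\lambda_{\min}(K)},\qquad \kappa_2=\max_{i\ne j}\frac1{1-\|P_iP_j\|^2},\qquad \Theta=d\kappa\ge2. \tag{2.1}$$

Up to a factor $d$, $\kappa$ is the condition number of $D^{-1}A$. For $u=\sum_jx_j$ with $x_j\in V_j$, write $|u|^2=\sum_j\|x_j\|^2$. Then

$$\kappa^{-1}|u|^2\le\|u\|^2\le d\,|u|^2. \tag{2.2}$$

Restricting (2.2) to two blocks gives $1-\|P_iP_j\|\ge1/\kappa$, so $\kappa_2\le\kappa$. Below, $\kappa$ and $\kappa_2$ may be replaced by any upper bounds that satisfy $\kappa_2\le\kappa$.

**Words.** A *step* is an operator $I-\omega P_i$. A *word of length $N$* is a product of $N$ steps, that is, the error operator of a schedule of $N$ updates. Any schedule can be run in cyclic order by giving the skipped blocks the factor zero. A word is *regular* if none of its factors $\omega$ equals 1. Since
$$(I-\omega P_i)^{-1}=I-\tfrac{\omega}{\omega-1}P_i,$$
the inverse of a regular word is a regular word of the same length.

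We regard words as noncommutative polynomials in $P_1,\dots,P_d$. Limits and $o(\cdot)$ terms for such polynomials are uniform over all $d$-tuples of orthogonal projections, in all dimensions.

**Polynomial approximation.** For $0<a\le b$ and $0<\eta<1$, Chebyshev polynomials give a real polynomial $f$ with

$$|1-xf(x)|\le\eta\ \text{ on }[a,b],\qquad 1+\deg f\le C\sqrt{b/a}\,\log(2/\eta). \tag{2.3}$$

**Model description.** Let $\boldsymbol X^*$ be a stationary point of (1.1) with nonzero columns, and let $A=\nabla^2F(\boldsymbol X^*)$. As in [13], we assume that $A\succeq0$ and that its kernel comes only from rescaling:

$$\ker A=\Big\{(X_1^*\Sigma_1,\dots,X_d^*\Sigma_d):\ \Sigma_i\text{ diagonal},\ \textstyle\sum_i\Sigma_i=0\Big\}. \tag{2.4}$$

We call such a point *nondegenerate*. No nonzero kernel vector is supported on one block, so every $H_i\succ0$.

Equip the quotient of the parameter space by $\ker A$ with the inner product given by $A$. Let $\hat V_i$ be the image of block $i$. The image $V_0$ of $\{X_i^*\Sigma:\Sigma\text{ diagonal}\}$ does not depend on $i$. By (2.4), a relation $\sum_iv_i=0$ with $v_i\in\hat V_i$ forces all $v_i\in V_0$. Hence $\mathcal H=V_0^\perp$ is the direct sum of the spaces $V_i=\hat V_i\cap\mathcal H$, and (2.1) defines $\kappa$ and $\kappa_2$ at $\boldsymbol X^*$. The derivative of (1.2) at $\boldsymbol X^*$ acts as $I-\omega P_i$ on $\mathcal H$ and as $1-\omega$ on $V_0$.

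## 3 The Proposed Methods

Let $T_i$ erase the error in block $i$ and leave the other blocks unchanged:
$$T_i\Big(\sum\nolimits_jx_j\Big)=\sum\nolimits_{j\ne i}x_j .$$
Clearly $T_d\cdots T_1=0$. Our first method approximates each $T_i$ by a word.

Fix $i$, and write $P=P_i$ and $Q=I-P$. For $j\ne i$ define
$$S_j=(P-P_j)^2,\qquad W_j=PP_jQ,\qquad L_j=S_j^\dagger W_j,$$
and let $P_j'$ be the orthogonal projection onto $QV_j$. As is well known from the theory of two projections [7], $S_j$ commutes with $P$ and $P_j$. Direct multiplication gives

$$\begin{aligned}PP_jP&=(I-S_j)P,& QP_jQ&=S_jQ,\\ W_jW_j^*&=S_j(I-S_j)P,\qquad& W_j^*W_j&=S_j(I-S_j)Q.\end{aligned} \tag{3.1}$$

On $\operatorname{ran}P$, the spectrum of $S_j$ lies in $[1/\kappa_2,1]$. On $\operatorname{ran}Q$, the operator $S_j$ has range $QV_j$. Its nonzero eigenvalues there are those of $P_jQP_j$, so they also lie in $[1/\kappa_2,1]$. In particular $L_j=L_jP_j'$, $\|L_j\|\le\kappa_2$ and $P_j'\succeq QP_jQ$.

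**Lemma 3.1.** *Let $L=\sum_{j\ne i}L_j$, and let $B=\sum_{j\ne i}P_j'$ act on $\operatorname{ran}Q$. Then $\kappa^{-1}I\preceq B\preceq(d-1)I$ and*
$$T_i=Q+LB^{-1}Q .$$

*Proof.* The lower bound follows from $B\succeq QKQ$, and the upper bound is clear. Let $u=\sum_jx_j$. Then
$$\sum_{j\ne i}Qx_j=Qu=\sum_{j\ne i}P_j'B^{-1}Qu .$$
The spaces $QV_j$, $j\ne i$, are linearly independent because $\ker Q=V_i$. Hence $P_j'B^{-1}Qu=Qx_j$. Also
$$W_jQx_j=Px_j-PP_jPx_j=S_jPx_j,$$
so $L_jQx_j=Px_j$. Thus $LB^{-1}Qu=\sum_{j\ne i}Px_j$, and adding $Qu$ gives the claim. □

**Elimination scheme.** For $i=1,\dots,d$, relax block $i$ with $\omega=1$. Then apply a word close to $I+LB^{-1}Q$.

For three blocks we also use a Peaceman–Rachford iteration [11] with polynomial reflections.

**Reflection scheme ($d=3$).** Take $i=1$ and apply $Q$. Then alternate $r(S_2)$ and $r(S_3)$ on $\operatorname{ran}Q$, where $m=\lceil2\kappa^{1/4}\rceil$ and

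$$r=2\psi-1,\qquad \psi=m^{-2}+(1-m^{-2})\varphi,\qquad \varphi(\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}. \tag{3.2}$$

The Fejér kernel $\varphi$ is a polynomial of degree $m-1$, and $r(0)=1$.

## 4 Multi-Step Properties

We say that a polynomial $Z$ in the projections *has cost at most $N$* if there are regular words $G(t)$ of length at most $N$ such that
$$G(t)=I+tZ+o(t)\qquad(t\to0).$$

**Lemma 4.1.** *Each $P_j$ has cost at most 1. Suppose $Z,Z'$ have costs at most $N,N'$. Then $Z^*$ and all real multiples of $Z$ have cost at most $N$, the sum $Z+Z'$ has cost at most $N+N'$, and $[Z,Z']=ZZ'-Z'Z$ has cost at most $2(N+N')$.*

*Proof.* For the first assertions, use $I+tP_j$, reverse the word, rescale $t$, or multiply the two words. For the commutator, let $G=G(t)$ and $G'=G'(t')$ with $t'=\pm t$. Then
$$GG'G^{-1}G'^{-1}=I+[G-I,G'-I]\,G^{-1}G'^{-1}=I+tt'[Z,Z']+o(t^2).\qquad\square$$

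Iterating the commutator rule gives a cost exponential in the degree. The next proposition gives a linear cost, and it produces a finite correction instead of an infinitesimal one.

**Proposition 4.2.** *Let $Z,Z'$ have cost at most $N\ge1$, and let $q$ be a real polynomial of degree at most $\ell$. For $Y=PYQ$ define*
$$\mathcal M(Y)=Y\,(QZQ)-(PZP)\,Y ,$$
*and put $Y_q=q(\mathcal M)(PZ'Q)$. Then $I+Y_q$ is a limit of regular words of length at most $9(\ell+1)N$. Moreover, $Y_q$ has cost at most $9(\ell+1)N$.*

*Proof.* Let $\mathcal U(k)$ be the set of those $Y=PYQ$ for which $I+Y$ is a limit of regular words of length at most $k$. This set is closed. Since $QP=0$, we have $(I+Y)(I+Y')=I+Y+Y'$, and so

$$\mathcal U(k)+\mathcal U(k')\subset\mathcal U(k+k'). \tag{4.1}$$

For $s\ne0$, the operator $D_s=Q+sP$ is a regular step. For any $M$,
$$D_s^{-1}MD_s=PMP+QMQ+s^{-1}PMQ+sQMP .$$
Letting $s\to0$ proves the following rule.

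$(*)$ If $M(s)=I+sM_1+o(s)$ and each $M(s)$ is a limit of regular words of length at most $k$, then $PM_1Q\in\mathcal U(k+2)$.

In particular,

$$a\,PZ'Q\in\mathcal U(N+2)\qquad(a\in\mathbb R). \tag{4.2}$$

Now fix $t\ne0$, and let $G=G(t)$ be the word associated with $Z$. Define the linear map $\Phi_t(Y)=PG^{-1}YGQ$. Applying $(*)$ to
$$M(s)=G^{-1}D_s(I+Y)D_s^{-1}G=I+sG^{-1}YG$$
gives

$$\Phi_t\big(\mathcal U(k)\big)\subset\mathcal U(k+2N+4). \tag{4.3}$$

The essential point is that the word for $Y$ is used only once.

Expand $q\big((\Phi_t-\mathrm{id})/t\big)=\sum_{k=0}^\ell a_k\Phi_t^k$, and run Horner's rule:
$$Y^{(\ell)}=a_\ell PZ'Q,\qquad Y^{(k)}=\Phi_t(Y^{(k+1)})+a_kPZ'Q .$$
By (4.1)–(4.3), $Y^{(0)}\in\mathcal U\big((\ell+1)(3N+6)\big)$. This length does not depend on $t$.

For $Y=PYQ$ we have $\Phi_t(Y)=(PG^{-1}P)\,Y\,(QGQ)$. Therefore $(\Phi_t-\mathrm{id})/t\to\mathcal M$ in operator norm, and $Y^{(0)}\to Y_q$ as $t\to0$. Closedness gives the first assertion. For the second, apply the first to the polynomial $tq$, and choose a regular word within $t^2$ of $I+tY_q$. □

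We would like to use Proposition 4.2 to invert $QZQ$. The obstacle is $PZP$: the eigenvalues of $\mathcal M$ are differences of eigenvalues of $QZQ$ and $PZP$, so the small eigenvalues of $QZQ$ are shifted by unknown amounts. The projections $P_j'$ have no such component. We now show that they are cheap to approximate.

**Proposition 4.3.** *For $j\ne i$ and $0<\eta<1$, there are polynomials $Z_j=Z_j^*$ and $Y_j=PY_jQ$ of cost at most $C\sqrt{\kappa_2}\log(2/\eta)$ such that*
$$\|Z_j-P_j'\|\le\eta,\qquad \|Y_j-L_j\|\le\kappa_2\eta .$$
*Their coefficients depend only on $\kappa_2$ and $\eta$.*

*Proof.* Take $f$ from (2.3) on $[1/\kappa_2,1]$, and put $Y_j=f(S_j)W_j$. The range of $W_j$ lies in $\operatorname{ran}P$, where $S_j$ has spectrum in $[1/\kappa_2,1]$. This gives the estimate for $Y_j$.

Apply Proposition 4.2 with $Z=Z'=P_j$. By (3.1), for every polynomial $g$,
$$\mathcal M\big(g(S_j)W_j\big)=(2S_j-I)\,g(S_j)W_j .$$
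The choice $q(x)=f((x+1)/2)$ shows that $Y_j$ has cost at most $9(1+\deg f)$. The choice $q=1$ shows that $W_j$ has cost at most 9. By Lemma 4.1,
$$Z_j=P_j-W_j-W_j^*-[Y_j,W_j^*]$$
has cost at most $C(1+\deg f)$. By (3.1),
$$Z_j=h(S_j)P+\big(I-h(S_j)\big)Q,\qquad h(x)=(1-x)\big(1-xf(x)\big).$$
Thus $Z_j$ is self-adjoint. Since $h(0)=1$ and $|h|\le\eta$ on $[1/\kappa_2,1]$, the spectral description after (3.1) gives $\|Z_j-P_j'\|\le\eta$. □

The reflection scheme needs no limits.

**Lemma 4.4.** *If $r$ is a real polynomial with $r(0)=1$, then $r(S_j)Q$ is a word of length at most $2\deg r+1$.*

*Proof.* Split $r$ into real linear and quadratic factors with constant term 1. A linear factor is realized by $Q(I-\omega P_j)Q=(I-\omega S_j)Q$. For a quadratic factor, use $D_s=sI+(1-s)Q$ to compute
$$Q(I-\omega'P_j)D_s(I-\omega P_j)Q=\big[I-(\omega+\omega'-s\omega\omega')S_j+(1-s)\omega\omega'S_j^2\big]Q .$$
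Given $1-ax+bx^2$, choose nonzero $\omega,\omega'$ with $(1-\omega)(1-\omega')=1-a+b$, and set $s=1-b/(\omega\omega')$. The two quadratics then agree at 0, at 1 and in their leading coefficients, so they are equal. Adjacent copies of $Q$ merge. □

## 5 Convergence Analysis

We first analyze the elimination scheme, then the reflection scheme, and finally return to (1.1).

**Lemma 5.1.** *If $\|\tilde T_i-T_i\|\le\delta\le\Theta^{-2}$ for all $i$, then $\|\tilde T_d\cdots\tilde T_1\|\le2\Theta^2\delta$.*

*Proof.* By (2.2), the operator norms induced by $\|\cdot\|$ and $|\cdot|$ differ by a factor at most $\sqrt\Theta$. In the second norm, each $T_i$ is a contraction. Since $T_d\cdots T_1=0$, the perturbed product has norm at most
$$(1+\sqrt\Theta\,\delta)^d-1\le2d\sqrt\Theta\,\delta .$$
Converting back gives $2d\Theta\delta\le2\Theta^2\delta$. □

**Theorem 5.2** (Square-root rate for any number of blocks). *For all $d\ge2$ and $\kappa\ge\kappa_2\ge1$, there is a schedule of at most*
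$$C\,d^{5/2}\sqrt{\kappa\kappa_2}\,\log^2(d\kappa)$$
*scalar relaxation steps with the following property. On every positive definite $d$-block system whose condition numbers (2.1) are at most $\kappa$ and $\kappa_2$, in any dimension, the error operator of the schedule has energy norm at most $1/(d\kappa)$.*

*Proof.* Let $\eta=\Theta^{-p}$, where $p$ is a large absolute constant. Fix $i$. With the polynomials of Proposition 4.3, put
$$Z=\sum_{j\ne i}Z_j,\qquad Y=\sum_{j\ne i}Y_j .$$
Both have cost at most $N=Cd\sqrt{\kappa_2}\log(2/\eta)$. Let $\hat B$ be $QZQ$ restricted to $\operatorname{ran}Q$. Since $PP_j'=0$,

$$\|PZP\|\le d\eta,\quad \|\hat B-B\|\le d\eta,\quad \|Y-L\|\le\Theta\eta,\quad \|L\|\le\Theta. \tag{5.1}$$

For $p\ge2$, the spectrum of the self-adjoint operator $\hat B$ therefore lies in $J=[1/(2\kappa),d]$. Choose $q$ by (2.3) on $J$. Its degree $\ell$ satisfies $\ell+1\le C\sqrt\Theta\log(2/\eta)$, and $|q|\le4\kappa$ on $J$.

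Apply Proposition 4.2 with $Z'=Y$. Left and right multiplication commute, so Taylor's formula gives
$$Y_q=\sum_{k=0}^{\ell}\frac{(-PZP)^k\,Y\,q^{(k)}(\hat B)}{k!}.$$
The interval $J$ has length at least 1. Markov's inequality for derivatives of polynomials therefore gives $|q^{(k)}|\le4\kappa(2\ell^2)^k$ on $J$. Hence

$$\|Y_q-Yq(\hat B)\|\le8\kappa\Theta\big(e^{2d\eta\ell^2}-1\big). \tag{5.2}$$

Also $\|q(\hat B)-\hat B^{-1}\|\le2\kappa\eta$ and $\|\hat B^{-1}-B^{-1}\|\le2d\kappa^2\eta$. Together with (5.1), these give

$$\|Yq(\hat B)-LB^{-1}\|\le4\kappa\Theta\eta+\Theta(2\kappa\eta+2d\kappa^2\eta)\le8\Theta^3\eta. \tag{5.3}$$

For large $p$ we have $d\eta\ell^2\le1$. The sum of (5.2) and (5.3) is then at most $C\Theta^3\eta\log^2(2/\eta)$. Since $\Theta\ge2$, an absolute choice of $p$ makes this at most $\Theta^{-5}$.

By Proposition 4.2, some word $G_i$ of length at most $9(\ell+1)N$ is within $\Theta^{-5}$ of $I+Y_q$, uniformly over all systems. By Lemma 3.1, the word $\tilde T_i=G_iQ$ satisfies $\|\tilde T_i-T_i\|\le2\Theta^{-5}$. Lemma 5.1 now gives
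$$\|\tilde T_d\cdots\tilde T_1\|\le4\Theta^{-3}\le\Theta^{-1}.$$
The total length is at most $d\big(9(\ell+1)N+1\big)$, which is the stated bound. Every choice depended only on $d,\kappa,\kappa_2$. □

For sparse matrices, the term $PZP$ can be cancelled exactly, and $\kappa_2$ disappears.

**Theorem 5.3** (Point SOR without Property A). *Let $A\succ0$ have at most $\Delta\ge2$ off-diagonal nonzeros per row, and let $\kappa=1/\lambda_{\min}(\operatorname{diag}(A)^{-1}A)$. For every ordering of the unknowns and every $0<\varepsilon<1$, there are real factors $\omega_a^{(k)}$, one for each unknown $a$ and sweep $k$, such that at most*
$$C\Delta^5\sqrt\kappa\,\log(\Delta\kappa/\varepsilon)$$
*SOR sweeps have an error operator of energy norm at most $\varepsilon$. The factors do not depend on the right-hand side or the starting point.*

*Proof.* Symmetric diagonal scaling does not affect the iteration, so assume that $A$ has unit diagonal. Colour the unknowns greedily so that two unknowns of the same colour are neither adjacent nor have a common neighbour. This needs at most $d=\Delta^2+1$ colours. Take the colour classes as blocks.

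Write $\pi_a=e_ae_a^\top A$. Within one colour these projections are mutually orthogonal, and their sum is $P_i$. Thus $K=A$. Call
$$I-\sum_{a\text{ of colour }i}\omega_a\pi_a$$
a *colour step*. In any ordering, it is one SOR sweep with zero factors on the other colours. Inverses of regular colour steps are colour steps, and so are the operators $D_s$. Hence Proposition 4.2 holds for the fixed matrix $A$, with the same proof, if words are formed from colour steps.

Fix a colour $i$. For distinct $a,b$ of this colour, $(A^2)_{ab}=0$. Consequently
$$PKP=\sum_{a\text{ of colour }i}(A^2)_{aa}\,\pi_a .$$
Thus $Z=K-PKP$ is a linear combination of the $\pi_a$, has cost at most $d$, and satisfies $PZP=0$.

Let $B_0$ be $QKQ$ on $\operatorname{ran}Q$. Its spectrum lies in $[1/\kappa,d]$. Choose $q$ by (2.3) on this interval. By Proposition 4.2 with $Z'=Z$, the operator $I+PKQ\,q(B_0)Q$ is a limit of words of length at most $Cd\sqrt\Theta\log(2/\eta)$.

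For $v=B_0^{-1}Qu$ we have
$$Qu+PKv=Kv=\sum_{j\ne i}P_jv .$$
This vector lies in $\sum_{j\ne i}V_j$ and differs from $u$ by an element of $V_i$. It therefore equals $T_iu$. Since $\|PKQ\,(q(B_0)-B_0^{-1})\|\le\Theta\eta$, we obtain a word within $2\Theta\eta$ of $T_i$. Take $\eta=\varepsilon/(4\Theta^3)$ and apply Lemma 5.1. The total length is at most $Cd^{5/2}\sqrt\kappa\log(\Theta/\varepsilon)$. □

We turn to the reflection scheme. The next lemma assumes only that the sum of the two operators is positive definite. Its last step is a discrete Gearhart–Prüss argument; compare [14].

**Lemma 5.4.** *Let $0<a\le1\le\tau$, let $0\preceq\Lambda_2,\Lambda_3\preceq\tau I$, and suppose that $\Lambda_2+\Lambda_3\succeq(a/\tau)I$. Put*
$$U=(I-\Lambda_3)(I+\Lambda_3)^{-1}(I-\Lambda_2)(I+\Lambda_2)^{-1}.$$
*Then $\|U^{2k}\|\le14\tau/(ak)$ for all $k\ge1$.*

*Proof.* Complexify the space. We claim that $\|(\zeta-U)^{-1}\|\le M:=8\tau/a$ for $|\zeta|=1$. Otherwise there is a unit vector $z$ with $\eta:=\|Uz-\zeta z\|<a/(8\tau)$. Define $x_j$ and $g_j=\Lambda_jx_j$ by
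$$z=x_2+g_2,\qquad x_2-g_2=x_3+g_3 .$$
Then $Uz=x_3-g_3$. With $E_j=\langle g_j,x_j\rangle\ge0$, we have
$$4(E_2+E_3)=1-\|Uz\|^2\le2\eta .$$
Since $\|g_j\|^2\le\tau E_j$, it follows that $\|g_2\|+\|g_3\|\le\sqrt{\tau\eta}<0.36$.

Put $w=x_2-x_3=g_2+g_3=(z-Uz)/2$. Its component orthogonal to $z$ has norm at most $\eta/2$. Moreover,
$$\langle w,z\rangle=E_2+E_3+\langle g_3,w\rangle+\langle w,g_2\rangle .$$
Hence $\|w\|\le\eta+0.36\|w\|$, and so $\|w\|\le2\eta$. As $\|x_2\|\ge0.64$, we obtain
$$0.4\,\frac a\tau\le\langle(\Lambda_2+\Lambda_3)x_2,x_2\rangle\le E_2+2E_3+2\tau\|w\|^2\le\eta+8\tau\eta^2\le2\eta .$$
This contradicts $\eta<a/(8\tau)$ and proves the claim.

Now let $z$ be any unit vector, $\chi_j=\max\{0,\min\{j,2k-j\}\}$ and $v_j=\chi_jU^jz$. Then
$$v_{j+1}-Uv_j=(\chi_{j+1}-\chi_j)U^{j+1}z .$$
Since $U$ is a contraction, Parseval's identity and the claim give
$$\tfrac23k^3\|U^{2k}z\|^2\le\sum_j\|v_j\|^2\le M^2\sum_j\|v_{j+1}-Uv_j\|^2\le2kM^2 .$$
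Thus $\|U^{2k}\|\le\sqrt3M/k\le14\tau/(ak)$. □

**Theorem 5.5** (Three arbitrary blocks). *For $d=3$, the reflection scheme gives a word of length at most $C\kappa^{3/4}$ and norm at most $1/2$. Its factors depend only on $\kappa$.*

*Proof.* We first check that

$$0\le\varphi(x)\le(1+cm^2x)^{-1}\qquad(0\le x\le1). \tag{5.4}$$

If $m^2x\ge2$, this follows from $\varphi(x)\le1/(m^2x)$. Otherwise write $x=\sin^2\theta$ with $0\le m\theta\le\pi/\sqrt2<\pi$. Then
$$1-\varphi(x)=\frac2{m^2}\sum_{k,l=1}^m\sin^2\big((k-l)\theta\big)\ge cm^2x,$$
which again gives (5.4). We may assume $c\le1$.

By (3.2) and (5.4), the function $f=1/\psi-1$ satisfies
$$\tfrac38\,cm^2x\le f(x)\le m^2\qquad(0\le x\le1).$$
On $\operatorname{ran}Q$, put $\Lambda_j=f(S_j)$. Then $r(S_j)=(I-\Lambda_j)(I+\Lambda_j)^{-1}$. On this space $S_2+S_3=QKQ\succeq\kappa^{-1}I\succeq m^{-4}I$. Hence Lemma 5.4 applies with $\tau=m^2$ and $a=3c/8$. It shows that $O(m^2)$ alternations halve the error. By Lemma 4.4, each alternation takes $O(m)$ steps. □

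**Theorem 5.6** (Local acceleration for CPD). *Let $\boldsymbol X^*$ be a nondegenerate minimizer of (1.1). Run (1.2) periodically with the schedule of Theorem 5.2 or, if $d=3$, with that of Theorem 5.5. From every starting point sufficiently close to $\boldsymbol X^*$, the iterates are well defined and converge to a rescaling of $\boldsymbol X^*$. Each period reduces $F-F(\boldsymbol X^*)$ by a factor of at least 3.*

*Proof.* Near $\boldsymbol X^*$, its rescalings form a smooth manifold $\mathcal O$ of stationary points. They have a common value $F^*$, and the tangent space of $\mathcal O$ at $\boldsymbol X^*$ is $\ker A$. Every step (1.2) is smooth near $\boldsymbol X^*$ and fixes $\mathcal O$ pointwise. The same holds for the map $\Psi$ of one period.

Both schedules contain a step with $\omega=1$, which annihilates $V_0$. By Sect. 2 and the respective theorem,
$$\|\Psi'(\boldsymbol X^*)\xi\|_A\le\tfrac12\|\xi\|_A\quad\text{for all }\xi .$$

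Write $\boldsymbol X=\boldsymbol Y+\xi$, where $\boldsymbol Y$ is the nearest point of $\mathcal O$. Since $\xi$ is normal to $\mathcal O$, the quantities $\|\xi\|_A$ and $\|\xi\|_F$ are comparable near $\boldsymbol X^*$. Taylor expansion at $\boldsymbol Y$ gives, as $\boldsymbol X\to\boldsymbol X^*$,
$$\begin{aligned}F(\boldsymbol X)-F^*&=\tfrac12\|\xi\|_A^2+o(\|\xi\|_F^2),\\ F(\Psi(\boldsymbol X))-F^*&=\tfrac12\|\Psi'(\boldsymbol X^*)\xi\|_A^2+o(\|\xi\|_F^2).\end{aligned}$$
The ratio of the second to the first is therefore at most $1/3$ in a small neighbourhood.

Every displacement during a period is $O(\|\xi\|_F)=O\big((F(\boldsymbol X)-F^*)^{1/2}\big)$. These bounds form a convergent geometric series. Hence a sequence that starts close enough stays in the neighbourhood and converges. Its limit has value $F^*$ and so lies on $\mathcal O$. □

## 6 Examples and Lower Bounds

The first example shows that $\kappa_2$ can stay bounded in a swamp.

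**Example 6.1** (Collinear components). Let $d\ge3$, and let $\mathscr A$ be the sum of two rank-one tensors. In every mode, let the two unit columns be $\alpha p\pm\beta q$, with $p,q$ orthonormal and inner product $\rho=\alpha^2-\beta^2\in(0,1)$. The residual vanishes, so the $\hat V_i$ are spaces of tensors with the Frobenius inner product. Directions outside $\operatorname{span}\{p,q\}$ are orthogonal to the other blocks.

The symmetry $q\mapsto-q$ splits the rest of each $\hat V_i$ into an even and an odd plane. Each plane contains one direction of $V_0$. Write the products of the columns in modes $3,\dots,d$ as $\alpha'p'\pm\beta'q'$, where $\alpha'^2-\beta'^2=\rho^{d-2}$. Orthogonal bases for the planes of $\hat V_1$ are obtained by tensoring $p$ and $q$ with
$$\alpha\alpha'\,p\otimes p'+\beta\beta'\,q\otimes q',\qquad \alpha\beta'\,p\otimes q'+\beta\alpha'\,q\otimes p' .$$
Those of $\hat V_2$ are obtained by swapping the first two modes. After normalization, the even and odd $2\times2$ matrices of inner products between these bases are symmetric and have an eigenvalue 1. Their determinants are $\gamma$ and $-\gamma$, where
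$$\gamma=\frac{\rho^{d-2}}{1+\rho^2+\dots+\rho^{2(d-2)}}<\frac1{d-1}.$$
By symmetry among the modes,
$$\kappa=\frac1{1-(d-1)\gamma},\qquad \kappa_2=\frac1{1-\gamma^2}\le\frac43 .$$
Thus $\kappa\to\infty$ as $\rho\to1$, while $\kappa_2$ stays bounded.

We finish with two elementary lower bounds. The first is the usual finite propagation argument; compare [8, Sect. 2.1]. The second is a bottleneck argument.

**Proposition 6.2.** *Each of the following holds for a family of systems with $d\le13$, $\kappa_2\le2$ and $\kappa\to\infty$, even if blocks and factors are chosen adaptively.*

1. *With arbitrary real factors, halving the error takes at least $\sqrt\kappa/2$ steps.*
2. *With factors in $[0,2]$, halving the error takes at least $\kappa/28$ steps.*

*Proof.* Take a rooted tree with $n$ vertices and work in Euclidean $\mathbb R^n$. Put $g_v=e_v-e_{\mathrm{parent}(v)}$, with $g_v=e_v$ at the root. These vectors form a basis. Let $A$ be their Gram matrix.

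Colour the $g_v$ so that two of the same colour are neither adjacent nor have a common neighbour in the graph of $A$. Let $V_i$ be the span of colour $i$. Each $g_v$ is then non-orthogonal to at most one vector of any other colour, with cosine at most $1/\sqrt2$ in absolute value. Hence $\kappa_2\le2$.

For $u\in\mathbb R^n$, write $\delta_v=\langle g_v,u\rangle$. Then $\langle Ku,u\rangle\ge\frac12\sum_v\delta_v^2$, and $u_v$ is the sum of the $\delta$'s on the path from the root to $v$. We start from the error $\mathbf 1$. Since $\langle K\mathbf 1,\mathbf 1\rangle=1$, we have $\kappa\ge n$.

(1) Take a path rooted at one end, with three colours. Cauchy–Schwarz gives $\kappa\le n(n+1)\le2n^2$. After $N$ steps, only the first $N$ entries can have changed. Halving therefore requires $N\ge3n/4\ge\sqrt\kappa/2$.

(2) Take a complete binary tree. Greedy colouring needs at most 13 colours. A vertex of depth $k$ has at most $n2^{-k}$ descendants, counting itself. Cauchy–Schwarz along each path, with weights $2^{k/2}$, gives
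$$\|u\|^2\le\tfrac72\,n\sum\nolimits_v\delta_v^2 .$$
So $\kappa\le7n$. A step with $\omega\in[0,2]$ is a convex combination of the identity and a signed permutation that can change the sign only at the root. It does not increase the maximum norm, and it changes the sum of the entries by at most 2. After $N$ steps, $\|u\|\ge(1-2N/n)\|\mathbf 1\|$. Halving therefore requires $N\ge n/4\ge\kappa/28$. □

The proof of (1) also applies to colour steps. Hence the exponent $1/2$ in Theorem 5.3 cannot be improved for the three-colour ordering of a tridiagonal matrix.

## 7 Concluding Remarks

For a bounded number of pairwise well-conditioned blocks, the worst-case complexity of relaxation is $\sqrt\kappa$ up to logarithms. In general it can be attained only by using steps that are not descent steps. The same exponent is attained by point SOR on all sparse positive definite matrices. Property A is therefore not needed for a square-root speed-up once the factors are unrestricted.

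The results have three limitations. First, the factors in Theorems 5.2 and 5.3 come from nested limits and can be extremely large or extremely close to 1. We claim no floating-point stability and report no experiments, so these theorems describe what relaxation can achieve and are not proposed as practical solvers. Second, Theorem 5.6 is local, and its neighbourhood depends on the schedule. Third, when $d\ge4$ and $\kappa_2$ is comparable with $\kappa$, Theorem 5.2 gives no acceleration. We have not determined whether the factor $\sqrt{\kappa_2}$ can be removed for scalar block relaxation.
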